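\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Continuous Demand and the Cost of Random Leases in a Poisson Small-Cell Caching Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the standard stochastic-geometry model of cache leasing, a network service provider (NSP) gives each video retailer (VR) a uniformly random share of its small-cell base stations (SBS). This paper lets the VRs choose the sites and the files stored at them. We consider a planar network with Rayleigh fading, no noise and nearest-cache association, and we assume that the VRs settle competing claims so as to maximize their joint profit. Their response to a price is then a combinatorial optimum over the whole network. On the hexagonal grid this response is discontinuous: the fraction leased by a single VR jumps from $1$ to at most $2/3$. We prove that Poisson deployment removes such jumps, for every signal-to-interference threshold, every path-loss exponent above two and every popularity vector. When traffic is spatially uniform, the total rent and the total hit rate per unit area are uniquely determined by the prices and continuous in them. When traffic comes from known Poisson users with individual tastes and exponential request rates, the same holds for every VR and file group separately. In both cases a Stackelberg equilibrium exists, however the VRs break ties. For users with common tastes, we then show that suitably weighted random leases attain at least $1-1/e$ of the hit rate of the best site selection. This constant is sharp when the users' positions are known. Our method also settles the planar case of an open problem of Aldous and Krikun on shortest tours through a fraction of random points.
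\end{abstract}

\section{Introduction}
A video stored at a small-cell base station (SBS) can reach a nearby mobile user (MU) without crossing the back-haul. The storage belongs to a network service provider (NSP), while the videos belong to video retailers (VR). Prices therefore decide which videos are cached, and where.

Li \emph{et al.}~\cite{Li} modeled this market as a Stackelberg game on a Poisson point process (PPP). The NSP posts prices, and each VR chooses what fraction of the SBSs to rent. The rented SBSs are a uniformly random subset, and files are placed in them at random. These assumptions give a closed-form, strictly concave hit probability. Each price then produces one demand, the demand is continuous, and a uniform price maximizes the sum profit. A related game for proactive caching is studied in~\cite{Shen}.

A VR with a map of the network would not rent at random. It would prefer SBSs with large cells, and it would keep copies of the same file apart. On a given finite network, such decisions are treated by approximation algorithms~\cite{Femto} and by mixed-integer programming~\cite{Krol}. On Poisson networks, particular placement rules have been analyzed, both independent~\cite{BG} and spatially repulsive~\cite{Malak}. B{\l}aszczyszyn and Hirsch~\cite{BH} give general conditions under which optimal stationary decisions exist, with caching among their examples, but they treat uniqueness only in special settings.

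Two questions thus remain. Does a price still determine the outcome when the VRs choose their sites? How much is lost when they cannot? The first question is not a formality. Two network-wide patterns of different densities can be equally profitable, and an arbitrarily small price change then moves a positive fraction of all SBSs. We show that this happens on the hexagonal grid.

In statistical physics, such a jump is a first-order transition. Imry and Ma~\cite{IM} predicted, and Aizenman and Wehr~\cite{AW} proved, that in two dimensions a quantity cannot jump if an independent random field multiplies it in the objective. Quantitative versions appear in~\cite{DHP}. Our argument follows this idea, and it uses a change of measure on the scale identified in~\cite{CCFS}. Those results do not apply directly here. The number of leased SBSs is multiplied by a price, which is not random, and interference has infinite range. We obtain the missing random field in two ways: from the scale invariance of the signal-to-interference ratio (SIR), and from MUs with very small request rates.

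In the interference-limited model of~\cite{Li}, with VRs that maximize their joint profit, our contributions are the following.
\begin{enumerate}
\item For spatially uniform traffic, the total rent and the total hit rate are unique and continuous at \emph{every} price vector (Theorem~\ref{thm:mobile}). No sparsity or weak-interaction assumption is needed.
\item For known Poisson MUs with individual tastes and exponential request rates, this holds for each VR and each file group (Theorem~\ref{thm:static}).
\item In both cases a Stackelberg equilibrium exists without a tie-breaking assumption. For uniform traffic, a single price implements the best allocation of any given size, but the NSP's preferred uniform price never maximizes the sum profit (Corollaries~\ref{cor:SE} and~\ref{cor:uniform}).
\item For MUs with common tastes, random leasing attains $1-1/e$ of the best hit rate (Theorem~\ref{thm:random}). If each VR's file groups are equally popular, the non-uniform prices of~\cite{Li} give the NSP at least $2(e^{-1/2}-e^{-1})\approx0.477$ of the largest profit that the VRs would accept. Both constants are sharp when the MUs' positions are known. The familiar $1-1/e$ guarantee of~\cite{Femto} is for an algorithm that sees the network. Our rule uses no locations, and it uses only the order of the popularities.
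\item The method answers Open Problem~2 of Aldous and Krikun~\cite{AK} in the plane (Theorem~\ref{thm:tour}). We know of no earlier solution.
\end{enumerate}

Sections~\ref{sec:model}--\ref{sec:game} define the network, the profits and the game. Section~\ref{sec:main} states the main results. Section~\ref{sec:other} treats uniform pricing and random leasing, Section~\ref{sec:tour} treats tours, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
There are one NSP and $V$ VRs. The videos are divided into $F$ file groups, and an SBS stores one group for one VR. We write $B_\ell=[0,\ell)^2$. Standard facts about PPPs, including the Mecke formula and ergodicity, can be found in~\cite{LP}.

\subsection{Network Model}
The SBSs form a PPP $\Phi$ of intensity $\lambda$ in $\R^2$. All of them transmit at the same power, whether leased or not. Links have Rayleigh fading and path-loss exponent $\alpha>2$, and noise is neglected. Given $\Phi$, the probability that the SIR from $x\in\Phi$ at a location $y$ reaches the threshold $\delta>0$ is
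\begin{equation}\label{eq:p}
p(x,y)=\prod_{x'\in\Phi\setminus\{x\}}\left(1+\delta\,\frac{|x-y|^\alpha}{|x'-y|^\alpha}\right)^{-1}.
\end{equation}
This is unchanged when the whole picture is dilated. Since $p(x,y)/(1+\delta)$ is the same product taken over all of $\Phi$, it decreases strictly with $|x-y|$ for fixed $y$. Its value $p_k(y)$ at the $k$-th nearest SBS satisfies $0<p_k(y)\le(1+\delta)^{1-k}$. As in~\cite{Li}, let
\[
C=\int_0^\infty\frac{du}{1+u^{\alpha/2}/\delta},\qquad
\Theta=1-\int_0^1\frac{du}{1+u^{\alpha/2}/\delta}>0 .
\]
The Mecke formula and the generating functional of $\Phi$ give, for $f\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{x\in\Phi}f(x)\,p(x,y)=\lambda\int f(x)\,e^{-\pi\lambda C|x-y|^2}dx .
\end{equation}

\subsection{Popularity and Preferences}
A \emph{class} $c=(v,f)$ consists of a VR and a file group. Its mean request rate per unit area is an arbitrary number $w_c>0$. We put $w=\sum_cw_c=\zeta K$, where $\zeta$ is the MU intensity and $K$ is the mean request rate of an MU. The requests of class $c$ are spread according to a measure $\mu_c$, which is independent of $\Phi$ and known to the VRs. We use three traffic models. In the last two, the MUs form a PPP $\Psi$ of intensity $\zeta$.
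\begin{itemize}
\item[(M)] \emph{Mobile MUs.} The MUs move during the lease, and $\mu_c$ is $w_c$ times Lebesgue measure.
\item[(L)] \emph{Located MUs with common tastes.} The measure $\mu_c$ has mass $w_c/\zeta$ at each point of $\Psi$.
\item[(S)] \emph{Static MUs with individual tastes.} Each MU independently has class $c$ with probability $w_c/w$, and has an independent exponential request rate $J$ of mean $K$. The measure $\mu_c$ has mass $J$ at each MU of class $c$.
\end{itemize}
Under random leasing the three models have the same mean profits, so each of them extends the model of~\cite{Li}.

\subsection{Video Placement and Download}
The market in a bounded region $B$ consists of the SBSs and MUs in $B$. Interference always comes from all of $\Phi$. An \emph{allocation} $a$ gives each SBS in $B$ a class or leaves it unleased. A request goes to the nearest SBS of its class, and it is a hit if the SIR reaches $\delta$. This is the event evaluated in the proof of~\cite[Theorem~1]{Li}. The hit probability at $y$ is
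\[
h_c(a,y)=\max\{p(x,y):x\in\Phi\cap B,\ a(x)=c\},\qquad\max\emptyset=0 .
\]

\section{Profit Modeling}\label{sec:profit}
\subsection{Profits of the NSP and the VRs}
VR $v$ pays $s_v\in[0,\infty]$ per SBS. An infinite price excludes that VR, and $\infty\cdot0=0$. We write $s_c=s_v$ for $c=(v,f)$. Let $N_c(a)$ be the number of SBSs of class $c$. The hit rate and the rent of that class are
\[
H_c(a)=\int_Bh_c(a,y)\,\mu_c(dy),\qquad R_c(a)=s_cN_c(a),
\]
and their sums over all classes are $H$ and $R$. Following~\cite{Li}, a hit earns the VR one unit and saves the NSP one unit of back-haul cost. Thus
\[
S^{NSP}=H+R,\qquad S_v^{VR}=\sum_f\big(H_{(v,f)}-R_{(v,f)}\big).
\]
The joint profit of the VRs is $U_B(a)=H(a)-R(a)$, and the sum of all profits is $2H$.

\subsection{Boundary Effect}
The links that cross the boundary of $B$ are measured by
\[
\Delta_B=2\sum_c\int\sum_{x\in\Phi}p(x,y)\,\one\{\text{exactly one of $x,y$ lies in }B\}\,\mu_c(dy).
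\]
We call an allocation \emph{$\theta$-optimal} if its objective is within $\theta$ of the maximum.

\begin{lemma}\label{lem:cut}
Let a bounded region $\Lambda$ be partitioned into finitely many regions $B$. For every allocation $a$ on $\Lambda$ with finite rent,
\[
0\le U_\Lambda(a)-\sum_BU_B(a)\le\sum_B\Delta_B .
\]
Every maximizer of $U_\Lambda$ is $\Delta_B$-optimal on each $B$. Both claims hold with the same $\Delta_B$ if each $\mu_c$ is replaced by a measure between $0$ and $2\mu_c$. Moreover, $\E\Delta_{B_\ell}=O(\ell)$.

\emph{Proof:} The rent is additive. A maximum of nonnegative numbers over a union exceeds the maximum over one part by at most the sum over the other part. This gives the first claim, and also
\begin{equation}\label{eq:cut}
0\le U_\Lambda(a)-U_B(a)-U_{\Lambda\setminus B}(a)\le\Delta_B .
\end{equation}
If $a$ is not $\Delta_B$-optimal on $B$, then by \eqref{eq:cut} replacing it there by a maximizer of $U_B$ increases $U_\Lambda$. The factor $2$ in $\Delta_B$ covers the changed measures. Finally, \eqref{eq:mecke} gives $\E\Delta_B=4\lambda w\int_B\int_{B^c}e^{-\pi\lambda C|x-y|^2}dx\,dy$, and the set of $y\in B_\ell$ with $y+z\notin B_\ell$ has area at most $2\ell|z|$.\done
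\end{lemma}

\section{Problem Formulation}\label{sec:game}
\subsection{Stackelberg Game Formulation}
The NSP leads by posting $\bs=(s_1,\dots,s_V)$. The VRs interact only because an SBS cannot be leased twice. We assume that they settle competing claims efficiently, for example by side payments.

\begin{problem}\label{prb:VR}
Given $\bs$, the followers in the region $B$ solve $\max_aU_B(a)$.
\end{problem}

At a solution, no VR can gain by changing its lease among the SBSs that the others do not hold. Other equilibria among the followers may exist, and we do not study them. We do allow any tie-breaking rule, and any error that is negligible per unit area.

\begin{definition}
A \emph{response} to $\bs$ is a sequence of possibly randomized allocations $a_n$ on squares $B_{L_n}$, with $L_n\to\infty$, such that
\[
\E\Big[\max_aU_{B_{L_n}}(a)-U_{B_{L_n}}(a_n)\Big]=o(L_n^2).
\]
\end{definition}

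\subsection{Stackelberg Equilibrium}
\begin{definition}\label{def:SE}
A vector $\bs^\star$ is a \emph{Stackelberg equilibrium (SE) price} if
\[
\liminf_n\frac{\E S^{NSP}(\bs^\star,a_n)}{L_n^2}\ \ge\ \limsup_n\frac{\E S^{NSP}(\bs,a_n')}{(L_n')^2}
\]
for every response $(a_n)$ to $\bs^\star$, every $\bs$, and every response $(a_n')$ to $\bs$.
\end{definition}

This definition gives the NSP no control over ties. On a regular deployment, ties can involve a third of the network.

\begin{proposition}\label{prop:hex}
Replace $\Phi$ by the triangular lattice of density $\lambda$, whose cells are hexagons. Take model (M) with $V=F=1$. For every $\delta>0$ and $\alpha>2$ there is a price $s_0>0$ with the following property. In every response, the mean leased fraction tends to $1$ if $s<s_0$, and has upper limit at most $2/3$ if $s>s_0$. At $s_0$, both $1$ and $2/3$ occur.

\emph{Proof:} Let $s_0$ be the integral of $w(p_1-p_2)$ over one cell, and let $a^1$ lease every SBS. When an SBS is unleased, the MUs of its cell obtain at most $p_2$. Hence an allocation $a$ on $B_L$ with $n$ unleased SBSs satisfies
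\[
U_{B_L}(a)\le U_{B_L}(a^1)+n(s-s_0)+O(L).
\]
The two nearest SBSs of almost every location are lattice neighbors. So equality holds, up to $O(L)$, when no two unleased SBSs are neighbors. One class of the proper $3$-coloring of the lattice is such a set, with $n=\lambda L^2/3+O(L)$. All three claims follow.\done
\end{proposition}

\section{Game Theoretic Optimization}\label{sec:main}
We first explain informally why a Poisson network behaves differently. For any fixed $T$, the SBS density in $B_\ell$ exceeds its mean by the factor $1+T/\ell$ with a probability that does not vanish as $\ell\to\infty$. By scale invariance, that square behaves as if its prices were higher by the same factor. At a jump, the pattern with lower rent would gain an amount of order $T\ell$ there. Switching to it costs only $O(\ell)$ along the boundary. For large $T$, the pattern with higher rent therefore cannot be optimal.

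\subsection{A Rounding Lemma}
Let the environment be a homogeneous marked PPP in the plane, with law $\PP$. To each axis-parallel square $B$ attach a finite nonempty set of decisions, two functions $U_B$ and $O_B\ge0$ on that set, and a number $\Delta_B\ge0$. These depend measurably on the environment and commute with translations. Put
\[
\Pi_B(t)=\max_a\,[U_B(a)+tO_B(a)],\qquad M_B=\max_aO_B(a).
\]
The first two conditions below are required for some $t_0,\kappa>0$, all $|t|\le t_0$ and all $1\le\ell\le L$.
\begin{itemize}
\item[(A1)] $\Pi_{B_\ell}(t)$ and $M_{B_\ell}$ are integrable, $\E\Delta_{B_\ell}\le\kappa\ell$, and $\E|\Pi_{B_L}(t)-\Pi_{B_\ell}(t)|\le\kappa L(L-\ell+1)$.
\item[(A2)] If a square $\Lambda$ is tiled by squares $B$ of side $\ell$, then $|\Pi_\Lambda(t)-\sum_B\Pi_B(t)|\le\sum_B\Delta_B$. For each maximizer $a$ of $U_\Lambda+tO_\Lambda$, there are decisions $a_B$ that are $\Delta_B$-optimal for $U_B+tO_B$ and satisfy $O_\Lambda(a)\le\sum_B(O_B(a_B)+\Delta_B)$.
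\end{itemize}

\begin{lemma}\label{lem:round}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] There is a convex function $\varphi$ such that $\Pi_{B_\ell}(t)/\ell^2\to\varphi(t)$ in $L^1$, and $|\E\Pi_{B_\ell}(t)-\ell^2\varphi(t)|\le\kappa\ell$.
\item[(ii)] Suppose that there is a constant $\kappa'$ with the following property. For every $T>0$ and all sufficiently large $\ell$, there is a law $\Q\ll\PP$ such that $\E(d\Q/d\PP)^2$ is bounded in $\ell$ and, with $\eps=T/\ell$,
\begin{equation}\label{eq:tilt}
\E_\Q\big[\Pi_{B_\ell}(\eps)-\Pi_{B_\ell}(0)+\Delta_{B_\ell}\big]\le\ell^2\big(\varphi(0)-\varphi(-\eps)\big)+\kappa'\ell .
\end{equation}
Then $\varphi$ is differentiable at $0$.
\item[(iii)] If $\varphi$ is differentiable at $0$, $L_n\to\infty$ and $\E[\Pi_{B_{L_n}}(0)-U_{B_{L_n}}(a_n)]=o(L_n^2)$, then $O_{B_{L_n}}(a_n)/L_n^2\to\varphi'(0)$ in $L^1$.
\end{enumerate}

\emph{Proof:} See Appendix~\ref{app:round}.\done
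\end{lemma}

\subsection{Mobile MUs}
\begin{theorem}\label{thm:mobile}
In model (M), fix any $\lambda,\delta>0$, $\alpha>2$ and weights $w_c$. There are continuous functions $\mathsf H$ and $\mathsf R$ on $[0,\infty]^V$ such that every response to every $\bs$ satisfies
\[
H(a_n)/L_n^2\to\mathsf H(\bs),\qquad R(a_n)/L_n^2\to\mathsf R(\bs)\qquad\text{in }L^1 .
\]

\emph{Proof:} See Appendices~\ref{app:mobile} and~\ref{app:cont}.\done
\end{theorem}

\begin{remark}
Convexity alone gives uniqueness at almost every price, even on the grid. The content of the theorem is that no exceptional price exists, so there is no jump. Dimension two is used in the choice of $\eps$. We need $\eps\ell^2$ to exceed the perimeter while $\eps^2\ell^2$ stays bounded.
\end{remark}

\subsection{Static MUs}
Theorem~\ref{thm:mobile} determines the NSP's profit and the VRs' joint profit. With individual tastes, the share of each VR is determined as well.

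\begin{theorem}\label{thm:static}
In model (S), fix any $\lambda,\zeta,\delta>0$, $\alpha>2$ and weights $w_c$. For each class $c$ there are continuous functions $\mathsf H_c$ and $\mathsf R_c$ on $[0,\infty]^V$ such that every response to every $\bs$ satisfies
\[
H_c(a_n)/L_n^2\to\mathsf H_c(\bs),\qquad R_c(a_n)/L_n^2\to\mathsf R_c(\bs)\qquad\text{in }L^1 .
\]
In particular, every player's profit per unit area is unique and continuous. So is the fraction $\mathsf R_c/(\lambda s_c)$ of SBSs in class $c$, for $0<s_c<\infty$.

\emph{Proof:} See Appendices~\ref{app:static} and~\ref{app:cont}.\done
\end{theorem}

\begin{remark}
The statement about $H_c$ is close to the setting of~\cite{AW}, because the random rates multiply the hit probabilities. The statement about $R_c$ needs a further idea. An MU very near an SBS reveals whether that SBS has the MU's class. If the MU's rate is very small, it rarely changes the decision that it reveals.
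\end{remark}

\begin{corollary}\label{cor:SE}
In models (M) and (S), an SE price exists in $[0,\infty]^V$. This remains true when the NSP is restricted to uniform prices.

\emph{Proof:} The NSP's limiting profit does not depend on the response. It is continuous on a compact set of prices, so it attains its maximum.\done
\end{corollary}

\section{Discussions of Other Schemes}\label{sec:other}
Let $\mathsf H^*=\lim_L\E\max_aH(a)/L^2$, where the maximum is over allocations on $B_L$. The limit exists in all three traffic models, as shown in Appendix~\ref{app:mobile}. The largest sum profit per unit area is $2\mathsf H^*$.

\subsection{Uniform Pricing Scheme}
In model (M), let every VR pay $s\in(0,\infty)$, and let $\tau(s)=\mathsf R(s)/(\lambda s)$ be the leased fraction. Let $G(\tau)$ be the supremum of $\limsup_n\E H(a_n)/L_n^2$ over all sequences of allocations, on growing squares, with $\E\sum_cN_c(a_n)/(\lambda L_n^2)\to\tau$.

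\begin{corollary}\label{cor:uniform}
In model (M), the function $G$ is strictly increasing and strictly concave on $(0,1)$. For every $\tau\in(0,1)$ there is a uniform price at which every response leases the fraction $\tau$ and attains $G(\tau)$. However, at every uniform price that maximizes the NSP's profit, the sum profit is strictly below $2\mathsf H^*$.

\emph{Proof:} See Appendix~\ref{app:uniform}.\done
\end{corollary}

Thus the strict concavity found in~\cite{Li} survives site selection, while the efficiency of the uniform-price equilibrium does not.

\subsection{Random Leasing Scheme}
Suppose that each SBS independently receives class $c$ with probability $\xi_c$, where $\sum_c\xi_c\le1$. By~\cite[Theorem~1]{Li}, the hit probability of class $c$ in the whole plane is $g(\xi_c)$, where
\[
g(\xi)=\frac{\xi}{C+\Theta\xi}.
\]
Define
\[
\mathsf B_1=\max_{\xi}\sum_cw_c\,g(\xi_c),\qquad
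\mathsf B_2=\max_{\xi}\sum_cw_c\big(g(\xi_c)+\xi_cg'(\xi_c)\big).
\]
The formula for $g$ also yields a bound for allocations that are not random.

\begin{lemma}\label{lem:rank}
Let $\rho=\Theta/(C+\Theta)$. Then $\E p_k(y)=\rho^k/\Theta$. In models (M) and (L), with the classes numbered so that $w_1\ge w_2\ge\cdots$,
\begin{equation}\label{eq:genie}
\mathsf H^*\le\frac1\Theta\sum_kw_k\rho^k .
\end{equation}

\emph{Proof:} After independent thinning with probability $\xi$, the nearest retained SBS is the $k$-th nearest SBS with probability $\xi(1-\xi)^{k-1}$. Hence $\sum_k(1-\xi)^{k-1}\E p_k(y)=1/(C+\Theta\xi)$. Comparing coefficients in $1-\xi$ gives the first claim. Under any allocation, different classes serve $y$ from different SBSs. Therefore $\sum_cw_ch_c(a,y)\le\sum_kw_kp_k(y)$. The measure $\mu_c/w_c$ is the same for all classes, has unit mean density and is independent of $\Phi$. Integrating against it gives \eqref{eq:genie}.\done
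\end{lemma}

\begin{theorem}\label{thm:random}
In models (M) and (L), for all parameters,
\[
\mathsf B_1\ge\gamma_1\mathsf H^*,\qquad\mathsf B_2\ge\gamma_2\mathsf H^*,\qquad
\text{where }\ \gamma_1=1-e^{-1},\quad\gamma_2=4(e^{-1/2}-e^{-1}).
\]
The bound on $\mathsf B_j$ is met by giving the $k$-th most popular class the probability
\begin{equation}\label{eq:rule}
\xi_k=\frac C\Theta\Big((1-\gamma_j\rho^k)^{-1/j}-1\Big).
\end{equation}
In model (L), neither constant can be increased when $\delta$, $\zeta$, $V$ and the weights range freely, even with $F=1$.

\emph{Proof:} See Appendix~\ref{app:random}.\done
\end{theorem}

\subsection{Comparisons}
The VRs in~\cite{Li} do not know which file groups are popular, and they treat all groups alike. For a comparison under equal information, let $w_{(v,f)}$ be independent of $f$.

\begin{corollary}
Under this assumption, in models (M) and (L), the uniform-price equilibrium with random leases attains at least $1-1/e$ of the largest sum profit. The non-uniform-price equilibrium with random leases gives the NSP at least $2(e^{-1/2}-e^{-1})$ of its profit under any allocation and any payments that leave no VR with an expected loss. Both constants are sharp in model (L).

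\emph{Proof:} A VR that rents the fraction $\tau_v$ has $\xi_c=\tau_v/F$ for each of its classes. Its first-order condition is $w_cg'(\xi_c)=\lambda s_v$ when $\xi_c>0$, so it pays $w_c\xi_cg'(\xi_c)$ per class. The NSP's profit is therefore the objective of $\mathsf B_2$, and non-uniform prices can induce any fractions $\tau_v$. By \eqref{eq:psi} below, both objectives are increasing and concave. By symmetry, nothing is lost by using equal probabilities within a VR. So the non-uniform optimum is $\mathsf B_2$. The best uniform price leases all SBSs, and the VRs' optimality conditions are then the Karush--Kuhn--Tucker conditions for $\mathsf B_1$. Finally, if no VR makes a loss, the NSP earns at most $2\mathsf H^*$, and it reaches this value by charging each VR its whole revenue. Theorem~\ref{thm:random} now gives both claims.\done
\end{corollary}

\section{An Application to Shortest Tours}\label{sec:tour}
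Let $\Phi$ have unit intensity, and let $n$ be the number of its points in $B_L$. Consider the shortest closed tour through some $\lceil\tau n\rceil$ of these points. Aldous and Krikun~\cite[Theorem~1(b) and Lemma~3]{AK} proved that its length divided by $L^2$ converges in mean square to $\tau\,\mathsf c(\tau)$. Here $\mathsf c$ is continuous and nondecreasing on $(0,1]$, $\mathsf c(0+)>0$, and $\tau\,\mathsf c(\tau)$ is convex. Their Open Problem~2, posed in every dimension $d\ge2$, is to prove that $\mathsf c$ is strictly increasing.

\begin{theorem}\label{thm:tour}
In the plane, $\tau\,\mathsf c(\tau)$ is strictly convex and $\mathsf c$ is strictly increasing on $(0,1]$.

\emph{Proof:} See Appendix~\ref{app:tour}.\done
\end{theorem}

\section{Conclusions}\label{sec:end}
We studied the leasing game of~\cite{Li} when the VRs choose sites and files to maximize their joint profit. On the hexagonal grid, their demand can jump. On a Poisson network with mobile MUs or with individual tastes, the rent and the hit rate are continuous functions of the prices, and a Stackelberg equilibrium exists. For MUs with common tastes, the best random leases lose at most the fraction $1/e$ of the hit rate.

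Our uniqueness results concern quantities per unit area. We have not shown that the allocation is unique site by site, and we have no closed form for the equilibrium prices. In model (M), we have not shown that the split among several VRs is unique, or that the constants of Theorem~\ref{thm:random} are sharp. The proof of Theorem~\ref{thm:tour} does not extend to higher dimensions.

\appendices
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
\emph{Part (i).} Fix $\ell$ and put $e_\ell=\E\Pi_{B_\ell}(t)/\ell^2$. Compare $B_L$ with $B_{m\ell}$, where $m=\lfloor L/\ell\rfloor$, using (A1). Then tile $B_{m\ell}$ and use (A2). The mean ergodic theorem for shifts by $\ell\mathbb Z^2$ gives
\[
\limsup_{L\to\infty}\E\big|\Pi_{B_L}(t)/L^2-e_\ell\big|\le\kappa/\ell .
\]
Hence $|e_\ell-e_{\ell'}|\le\kappa/\ell+\kappa/\ell'$. So $e_\ell$ has a limit $\varphi(t)$ with $|e_\ell-\varphi(t)|\le\kappa/\ell$, and convergence in $L^1$ follows. The limit is convex because each $\Pi_B$ is.

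\emph{Part (ii).} Let $d_-\le d_+$ be the left and right derivatives of $\varphi$ at $0$. For a square $B$ of side $\ell$, define
\[
Y_B=\max\{O_B(a):U_B(a)\ge\Pi_B(0)-\Delta_B-\ell\}\ \ge0 .
\]
Evaluating $U_B+tO_B$ at a decision that attains $Y_B$ gives
\begin{equation}\label{eq:Y}
Y_B\le\frac{\Pi_B(t)-\Pi_B(0)+\Delta_B+\ell}{t},\qquad0<t\le t_0 .
\end{equation}

We first bound $\E Y_B$ from below. Tile $\Lambda=B_{m\ell}$ by squares of side $\ell$, and let $a$ maximize $U_\Lambda+tO_\Lambda$ with $t>0$. Then $O_\Lambda(a)\ge(\Pi_\Lambda(t)-\Pi_\Lambda(0))/t$. Since $\Pi_B(t)\ge\Pi_B(0)$, the decisions in (A2) satisfy $U_B(a_B)\ge\Pi_B(0)-\Delta_B-tM_B$. Thus $O_B(a_B)\le Y_B+M_B\one\{tM_B>\ell\}$. Sum over the tiles, take expectations, divide by $m^2$ and let $m\to\infty$. The result is
\[
\ell^2\,\frac{\varphi(t)-\varphi(0)}t\le\E Y_B+\E\big[M_B\one\{tM_B>\ell\}\big]+\kappa\ell .
\]
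Letting $t\downarrow0$ with $\ell$ fixed, we obtain
\begin{equation}\label{eq:lower}
\E Y_B\ge\ell^2d_+-\kappa\ell .
\end{equation}

Next let $B=B_\ell$ and $X_\ell=Y_B/\ell^2-d_+$. For fixed $t$, the right side of \eqref{eq:Y} divided by $\ell^2$ converges in $L^1$ to $(\varphi(t)-\varphi(0))/t$. As $t$ can be arbitrarily small, $\E X_\ell^+\to0$. By \eqref{eq:lower},
\[
\E|X_\ell|=2\E X_\ell^+-\E X_\ell\le2\E X_\ell^++\kappa/\ell\to0 .
\]

Finally fix $T$. By the Cauchy--Schwarz inequality, $\Q(A)^2\le\PP(A)\,\E(d\Q/d\PP)^2$ for every event $A$. So $X_\ell\to0$ in $\Q$-probability as well. Since $Y_B\ge0$, this gives $\liminf_\ell\E_\Q Y_B/\ell^2\ge d_+$. On the other hand, \eqref{eq:Y} with $t=\eps$, together with \eqref{eq:tilt}, gives
\[
\frac{\E_\Q Y_B}{\ell^2}\le\frac{\varphi(0)-\varphi(-\eps)}\eps+\frac{\kappa'+1}T\le d_-+\frac{\kappa'+1}T .
\]
As $T$ is arbitrary, $d_+=d_-$.

\emph{Part (iii).} For any decision $a$, any $t>0$ and $\theta=\Pi_B(0)-U_B(a)$,
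\begin{equation}\label{eq:sandwich}
\frac{\Pi_B(0)-\Pi_B(-t)-\theta}t\le O_B(a)\le\frac{\Pi_B(t)-\Pi_B(0)+\theta}t .
\end{equation}
Apply this to $a_n$ and divide by $L_n^2$. Let $n\to\infty$ using (i), and then let $t\downarrow0$.\done

\section{Proof of Convergence in Theorem~\ref{thm:mobile}}\label{app:mobile}
Remove the VRs whose price is infinite. Take the market objective $U_B$, with $O_B=R$ and $t_0=1/2$. Then $U_B+tO_B$ is the market objective at prices $(1-t)\bs$. Lemma~\ref{lem:cut} gives (A2) and the bound on $\E\Delta_{B_\ell}$. By \eqref{eq:cut},
\begin{equation}\label{eq:strip}
0\le\Pi_{B_L}(t)-\Pi_{B_\ell}(t)\le\Delta_{B_\ell}+2\sum_c\mu_c(B_L\setminus B_\ell).
\end{equation}
The integrability conditions are clear, so (A1) holds. None of this depends on the traffic model. In particular, taking $\bs=\mathbf 0$ shows that $\mathsf H^*$ exists in all three models.

We now verify \eqref{eq:tilt} in model (M). Let $B=B_\ell$ and $k=1+\eps\le3/2$. Under $\Q$, let the SBSs be Poisson with intensity $k\lambda$ in $B$ and $\lambda$ outside. Then $d\Q/d\PP=k^{\Phi(B)}e^{-\eps\lambda\ell^2}$, so
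\[
\E(d\Q/d\PP)^2=e^{\lambda\eps^2\ell^2}=e^{\lambda T^2}.
\]
Extra interferers only lower $p$. Hence \eqref{eq:mecke} holds under $\Q$ as an upper bound, with $2\lambda$ in front of the integral. In particular, $\E_\Q\Delta_B\le2\kappa\ell$.

Let $\Q'$ be the law with intensity $k\lambda$ everywhere. It arises from $\Q$ by adding an independent PPP of intensity $\eps\lambda$ outside $B$. This leaves the set of allocations on $B$ unchanged. It multiplies $p(x,y)$ by a factor in $(0,1]$ whose conditional mean is $e^{-\eps\lambda I(x,y)}\ge1-\eps\lambda I(x,y)$, where
\[
I(x,y)=\int_{B^c}\frac{dz}{1+|z-y|^\alpha/(\delta|x-y|^\alpha)}\le\pi C|x-y|^2 .
\]
A maximum changes by at most the sum of the changes of its terms. Therefore
\begin{equation}\label{eq:far}
0\le\E_\Q\Pi_B(t)-\E_{\Q'}\Pi_B(t)\le2\eps\lambda^2w\int_B\int_{\R^2}e^{-\pi\lambda C|x-y|^2}I(x,y)\,dx\,dy .
\end{equation}
The inner integral is bounded. By dominated convergence, it tends to $0$ as the distance from $y$ to $B^c$ grows. So the right side of \eqref{eq:far} is $\eps\cdot o(\ell^2)$, which is $o(\ell)$ for fixed $T$.

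Dilation by $\sqrt k$ turns $\Q'$ into $\PP$. It preserves $p$ and the number of leased SBSs, and it multiplies areas by $k$. Hence
\[
\E_{\Q'}\Pi_{B_\ell}(t)=k^{-1}\,\E\Pi_{B_{\sqrt k\,\ell}}\big(1-k(1-t)\big).
\]
By Lemma~\ref{lem:round}(i), this is within $\kappa\ell$ of $\ell^2\varphi(-\eps)$ for $t=0$, and within $\kappa\ell$ of $\ell^2\varphi(\eps^2)$ for $t=\eps$. Also $\ell^2(\varphi(\eps^2)-\varphi(0))\le\lambda T^2\max_vs_v$. Together these estimates give \eqref{eq:tilt} with $\kappa'=4\kappa+1$ for large $\ell$.

By Lemma~\ref{lem:round}, every response has $R(a_n)/L_n^2\to\varphi'(0)$ and $U_{B_{L_n}}(a_n)/L_n^2\to\varphi(0)$ in $L^1$. Adding the two gives the limit of $H$.\done

\section{Proof of Convergence in Theorem~\ref{thm:static}}\label{app:static}
Remove the VRs whose price is infinite, rescale rates and prices so that $K=1$, and fix a class $c$. Its MUs $(y,J)$ form a PPP $\Psi_c$ with intensity $w_ce^{-J}dy\,dJ$.

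\emph{Step 1: weighted hit rates.} Let $D\subset\R^2$ be a measurable set that is determined by $\Phi$ and commutes with translations. Let $\chi$ be a $C^1$ function with $0\le\chi(J)\le J$ and $|\chi'|\le1$. Put
\begin{equation}\label{eq:O}
O_B(a)=\sum_{(y,J)\in\Psi_c,\ y\in B\cap D}\chi(J)\,h_c(a,y).
\end{equation}
For $|t|\le1/2$, $U_B+tO_B$ is the market objective in which these MUs have the rates $J+t\chi(J)\in[0,2J]$. The function $O_B$ is itself a market objective with zero prices and lower rates. So Lemma~\ref{lem:cut} and \eqref{eq:strip} give (A1) and (A2).

Let $B=B_\ell$, and let $\Q$ be the law obtained by replacing $J$ with $J'=J-\eps\chi(J)$ for each class-$c$ MU in $B\cap D$. For $\eps\le1/2$ this map is an increasing $C^1$ bijection of $(0,\infty)$. The second moment of the likelihood ratio of one rate is
\[
\int_0^\infty\frac{e^{-\eps\chi(J)}}{1-\eps\chi'(J)}\,e^{-J}dJ=1+\eps\int_0^\infty(\chi'-\chi)e^{-J}dJ+O(\eps^2)=1+O(\eps^2),
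\]
where the linear term vanishes by integration by parts. The number of changed rates is at most a Poisson variable of mean $w_c\ell^2$. Hence $\E(d\Q/d\PP)^2\le e^{O(T^2)}$.

The rates decrease, so $\E_\Q\Delta_B\le\kappa\ell$. By construction, $\E_\Q\Pi_B(0)=\E\Pi_B(-\eps)$. Since $|J'+\eps\chi(J')-J|\le\eps^2J$, we also have $\E_\Q\Pi_B(\eps)\le\E\Pi_B(0)+w_cT^2$. Thus \eqref{eq:tilt} holds with $\kappa'=3\kappa+1$.

By Lemma~\ref{lem:round}, each observable \eqref{eq:O} has one $L^1$ limit per unit area along all responses. The choice $D=\R^2$, $\chi(J)=J$ proves the claim for $H_c$. The claim for $R_c$ is trivial if $s_c=0$, so assume $s_c>0$.

\emph{Step 2: few SBSs are undecided.} In Steps 2 and 3 the region is $B=B_L$ and the objective is $U_B+tN_c$, with $|t|\le s_c/2$. Call $x\in\Phi\cap B$ \emph{undecided} if there are $\theta$-optimal allocations $a'$ and $a''$ with $a'(x)=c$ and $a''(x)\ne c$. Fix $\eta\in(0,1/2)$. We claim that for some $\theta\in(0,s_c/4]$, independent of $L$ and $t$, the expected number of undecided SBSs is at most $2\eta L^2$. The argument is a continuous version of the isolation lemma~\cite{MVV,BV}.

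Let $x$ be undecided. Dropping it from $a'$ saves at least $s_c/2$ and raises the objective by at most $\theta$. So the MUs that $x$ serves under $a'$ satisfy $\sum Jp(x,y)\ge s_c/4$. By \eqref{eq:mecke} and Markov's inequality, we can choose $r_0$ so that the SBSs with
\[
\sum_{(y,J)\in\Psi_c,\ |y-x|>r_0}Jp(x,y)\ge s_c/4
\]
have intensity at most $\eta$. Any other undecided SBS serves, under $a'$, an MU $(y,J)$ with $y\in B$ and $|y-x|\le r_0$. For this MU,
\[
|h_c(a',y)-h_c(a'',y)|\ge\beta(x,y),
\]
where $\beta(x,y)$ is the distance from $p(x,y)$ to the set $\{0\}\cup\{p(x',y):x'\in\Phi\setminus\{x\}\}$. This distance is positive for almost every $y$.

Fix the environment except for the rate $J$ of this MU. The optimal value $f(J)$, defined by the same formula for all real $J$, is convex with slopes in $[0,1]$. Hence, for $b>0$,
\[
\int_\R\big(f(J+b)+f(J-b)-2f(J)\big)\,dJ\le b^2 .
\]
If two $\theta$-optimal allocations at rate $J$ have hit probabilities at $y$ that differ by at least $\beta$, the integrand is at least $b\beta-2\theta$. Taking $b=4\theta/\beta$ shows that such $J$ have Lebesgue measure at most $8\theta/\beta^2$. By the Mecke formula, the expected number of pairs consisting of such an SBS and such an MU is at most
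\[
w_c\,\E\sum_{x\in\Phi\cap B}\int_{|y-x|\le r_0}\min\{1,8\theta/\beta(x,y)^2\}\,dy .
\]
By stationarity this equals $L^2$ times a number that depends on neither $L$ nor $t$. That number tends to $0$ with $\theta$, by dominated convergence. This proves the claim.

\emph{Step 3: light MUs count the leases.} Call $x\in\Phi$ \emph{clear} if, whenever $0<|y-x|\le r$, we have $p(x,y)\ge1-\eta$ and $p(x',y)\le\eta$ for all $x'\ne x$. By \eqref{eq:p}, almost surely each SBS is clear for all small $r$. Fix $r$ so that the SBSs that are not clear have intensity at most $\eta$. Let $D$ be the union of the discs of radius $r$ around the clear SBSs. These discs do not overlap, because $\eta<1/2$. With $\theta$ from Step 2, take
\[
\chi(J)=J\big((1-J/\theta)^+\big)^2,\qquad Z=w_c\pi r^2\int_0^\theta\chi(J)e^{-J}dJ>0 .
\]
Let $a$ be a maximizer of $U_B+tN_c$, selected by a fixed measurable rule. Let $a^{y,J}$ be the maximizer selected after the MU $(y,J)$ is added. The Mecke formula gives
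\[
\E O_B(a)=w_c\,\E\int_{B\cap D}\int_0^\theta\chi(J)e^{-J}\,h_c(a^{y,J},y)\,dJ\,dy .
\]
Since $J\le\theta$, the allocation $a^{y,J}$ is $\theta$-optimal in the environment without the added MU. So if $x\in B$ is clear and not undecided, and $y\in B$ lies in its disc, then
\[
\big|h_c(a^{y,J},y)-\one\{a(x)=c\}\big|\le\eta .
\]
After division by $Z$, each SBS contributes between $0$ and $1$ to the double integral, as it does to $N_c(a)$. The expected number of SBSs within distance $r$ of the boundary of $B$ is $O(L)$. Therefore, uniformly in $t$,
\begin{equation}\label{eq:probe}
\big|\E O_B(a)/Z-\E N_c(a)\big|\le(\lambda+3)\eta L^2+O(L).
\end{equation}

\emph{Step 4: conclusion.} Now let $\Pi_B(t)$ and $\varphi$ refer to the observable $N_c$, with $t_0=s_c/2$. Conditions (A1) and (A2) hold as in Appendix~\ref{app:mobile}. For large $n$, let $a_n^\pm$ be the selected maximizer of $U_B\pm N_c/n$ on $B=B_{L_n}$, where $L_n=n^2$. Both sequences are responses to $\bs$. Optimality gives
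\[
N_c(a_n^+)\ge n\big(\Pi_B(1/n)-\Pi_B(0)\big),\qquad N_c(a_n^-)\le n\big(\Pi_B(0)-\Pi_B(-1/n)\big).
\]
By Lemma~\ref{lem:round}(i) and convexity, $\E N_c(a_n^+)/L_n^2\ge\varphi'(0+)-2\kappa/n$ and $\E N_c(a_n^-)/L_n^2\le\varphi'(0-)+2\kappa/n$. By Step 1, $\E O_B(a_n^\pm)/L_n^2$ has the same limit for both signs. So \eqref{eq:probe} gives $\varphi'(0+)-\varphi'(0-)\le2(\lambda+3)\eta$. As $\eta$ is arbitrary, $\varphi$ is differentiable at $0$. Lemma~\ref{lem:round}(iii) gives the limit of $N_c$, and hence of $R_c$, along every response.\done

\section{Proof of Continuity in Theorems~\ref{thm:mobile} and~\ref{thm:static}}\label{app:cont}
Let $\bs^n\to\bs$ in $[0,\infty]^V$. Let $a_n$ be a maximizer for $\bs^n$ on $B_{L_n}$. Choose $L_n\ge n$ so large that the means of the quantities in the theorem are within $1/n$ of their limits for $\bs^n$.

Put $m_c(x)=\int_{\R^2}p(x,y)\,\mu_c(dy)$. By \eqref{eq:mecke}, its mean at a typical SBS is $w_c/(\lambda C)<\infty$. Every SBS of class $c$ in $a_n$ has $m_c(x)\ge s_c^n$, since otherwise dropping it would be profitable. Hence both $H_c(a_n)$ and $R_c(a_n)$ are at most
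\[
\sum_{x\in\Phi\cap B_{L_n}}m_c(x)\,\one\{m_c(x)\ge s_c^n\}.
\]
If $s_c=\infty$, this sum has mean $o(L_n^2)$. Delete these classes from $a_n$ to obtain $\tilde a_n$. For the other classes, changing the prices from $\bs^n$ to $\bs$ changes the rent of any allocation by at most $o(1)\,\Phi(B_{L_n})$.

It follows that $(\tilde a_n)$ is a response to $\bs$. Its mean hit rates and rents differ by $o(L_n^2)$ from those of $a_n$ at $\bs^n$. By the convergence already proved, the limits for $\bs^n$ tend to the limits for $\bs$.\done

\section{Proof of Corollary~\ref{cor:uniform}}\label{app:uniform}
The function $\tau(s)$ is continuous by Theorem~\ref{thm:mobile}. The optimal joint profit is nonnegative, so $\tau(s)\le w/(\lambda s)$, which tends to $0$ as $s\to\infty$. Fix a class $c$. If an unleased SBS has its Voronoi cell inside $B$, giving it class $c$ raises $H$ by at least the integral of $w_c(p_1-p_2)$ over that cell. This number is positive, and a maximizer leases the SBS whenever it exceeds $s$. So $\tau(s)\to1$ as $s\to0$. Hence every value in $(0,1)$ equals $\tau(s)$ for some $s$.

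Put $\mathsf U(s)=\mathsf H(s)-\mathsf R(s)$. For all $s$ and $\tau$,
\begin{equation}\label{eq:dual}
G(\tau)\le\mathsf U(s)+\lambda s\tau ,
\end{equation}
and every response to $s$ attains equality at $\tau=\tau(s)$. So on $(0,1)$, $G$ is an attained minimum of strictly increasing affine functions. It is therefore concave and strictly increasing.

Suppose that $G$ is affine on an open interval, and take $\tau(s)\ne\tau(s')$ in that interval. The line in \eqref{eq:dual} touches $G$ at $\tau(s)$, so it agrees with $G$ on the interval. A response to $s'$ is then also a response to $s$, with a different leased fraction. This contradicts Theorem~\ref{thm:mobile}.

The NSP's profit is $\mathsf U(s)+2\lambda s\tau(s)\ge\mathsf H^*+\lambda s(2\tau(s)-1)$. For small $s>0$ this exceeds its profit $\mathsf H^*$ at price $0$ and its profit $0$ at price $\infty$. So an optimal price $s$ lies in $(0,\infty)$.

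Add $n$ independent uniform points to the unit disc around a typical SBS, placed at the origin. The new law is absolutely continuous with respect to the old one, and $p(0,y)$ is multiplied by at most $(1+\delta|y|^\alpha/(1+|y|)^\alpha)^{-n}$. By dominated convergence as $n\to\infty$, a positive fraction of the SBSs have $m_c(x)<s$ for all $c$. A maximizer leases none of them, so $\tau(s)<1$. Choose $s'$ with $\tau(s')>\tau(s)$. By \eqref{eq:dual} at $s'$, $\mathsf H(s)<\mathsf H(s')\le\mathsf H^*$.\done

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
Let $u=\Theta\xi/C$ and $\psi_j(u)=1-(1+u)^{-j}$. Then
\begin{equation}\label{eq:psi}
g(\xi)=\psi_1(u)/\Theta,\qquad g(\xi)+\xi g'(\xi)=\psi_2(u)/\Theta ,
\end{equation}
and the constraint $\sum_k\xi_k\le1$ becomes $\sum_ku_k\le\rho/(1-\rho)$.

For $\gamma\in(0,1)$, put $u_k=\psi_j^{-1}(\gamma\rho^k)$ and $\phi(z)=\psi_j^{-1}(\gamma z)/z$. The function $\phi$ is bounded and increasing on $(0,1]$, because $\psi_j^{-1}$ is convex and vanishes at $0$. Hence
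\begin{equation}\label{eq:riemann}
\frac{1-\rho}\rho\sum_{k\ge1}u_k=\sum_{k\ge1}(\rho^{k-1}-\rho^k)\,\phi(\rho^k)\le\int_0^1\phi(z)\,dz=:I_j(\gamma).
\end{equation}
Direct integration gives
\[
I_1(\gamma)=-\ln(1-\gamma),\qquad I_2(\gamma)=2\ln\frac2{1+\sqrt{1-\gamma}},
\]
so $I_j(\gamma_j)=1$. With $\gamma=\gamma_j$ the numbers $u_k$ are therefore feasible, and they correspond to \eqref{eq:rule}. Their objective is $\gamma_j\sum_kw_k\rho^k/\Theta$, which is at least $\gamma_j\mathsf H^*$ by Lemma~\ref{lem:rank}.

For sharpness, take $F=1$ and any $\gamma\in(\gamma_j,1)$. As $\delta\to0$ we have $\rho\to1$, and the Riemann sum in \eqref{eq:riemann} tends to $I_j(\gamma)>1$. So we can fix $\delta$ and $V$ with $\sum_{k\le V}u_k\ge\rho/(1-\rho)$. Let $w_k=1/\psi_j'(u_k)$, which decreases in $k$. By concavity, every feasible vector $u'$ satisfies
\[
\sum_{k\le V}w_k\psi_j(u_k')\le\sum_{k\le V}w_k\psi_j(u_k)+\sum_{k\le V}(u_k'-u_k)\le\gamma\sum_{k\le V}w_k\rho^k .
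\]
Thus $\mathsf B_j$ is at most $\gamma$ times the right side of \eqref{eq:genie}.

It remains to show that \eqref{eq:genie} becomes tight in model (L) as $\zeta\to0$. Fix $r$. Consider each MU that has no other MU within distance $2r$, and whose $V$ nearest SBSs lie within distance $r$. Give its $k$-th nearest SBS to VR $k$. These assignments do not conflict. Since $\Psi$ is independent of $\Phi$, and the MUs within distance $r$ of the boundary are negligible,
\[
\mathsf H^*\ge e^{-4\pi\zeta r^2}\sum_{k\le V}w_k\,\E\big[p_k(0)\,\one\{\text{at least $V$ SBSs lie within distance $r$ of }0\}\big].
\]
Let $\zeta\to0$ and then $r\to\infty$. As $\gamma>\gamma_j$ was arbitrary, the constant $\gamma_j$ cannot be increased.\done

\section{Proof of Theorem~\ref{thm:tour}}\label{app:tour}
Fix $b>0$. A decision in $B$ is a closed tour through a subset of $\Phi\cap B$. Subsets with zero, one or two points are allowed. Let $O_B$ be the number of points visited, and let $U_B$ be $bO_B$ minus the length. Take $t_0=b/2$ and $\Delta_B=13\ell$ for squares of side $\ell$. Skipping points does not lengthen a tour, so $0\le\Pi_{B_L}(t)-\Pi_{B_\ell}(t)\le2b\,\Phi(B_L\setminus B_\ell)$. This gives (A1).

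For (A2) we use the classical patching argument~\cite{Karp}. A connected graph with even degrees can be shortcut to a tour through its Poisson vertices, with no increase in length. Suppose that a tour crosses the boundary of a tile $B$. Its pieces inside $B$ have an even number of endpoints on the boundary. Add the perimeter, and join consecutive endpoints in pairs in the cheaper of the two ways. This gives a connected graph with even degrees, at an extra length of at most $6\ell$. The same construction applies to the pieces outside $B$. A tour inside $B$ can be joined to the perimeter by a doubled segment of total length at most $\ell$.

Closing the inside pieces in each tile gives $\Pi_\Lambda(t)\le\sum_B(\Pi_B(t)+6\ell)$. Joining optimal tours of the tiles to the union of all the perimeters gives $\Pi_\Lambda(t)\ge\sum_B(\Pi_B(t)-5\ell)$.

Now let $a$ be a maximizer in $\Lambda$ that crosses the boundary of $B$, with $n_B$ points and length $l_B$ inside $B$. Closing the outside pieces and attaching an optimal tour of $B$ produces a competitor. Hence $(b+t)n_B-l_B\ge\Pi_B(t)-7\ell$. Closing the inside pieces then gives a $13\ell$-optimal tour $a_B$ with $n_B$ points. If $a$ lies entirely in $B$, take $a_B=a$. If $a$ misses $B$, take any maximizer in $B$. In each case $O_B(a_B)$ is at least the number of points of $a$ in $B$, so (A2) holds.

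Write $f(\tau)=\tau\,\mathsf c(\tau)$, with $f(0)=0$. The shortest length is nondecreasing in the number of points visited. Applying the limit theorem of~\cite{AK} on finer and finer finite grids of $\tau$ therefore gives $\varphi(t)=f^*(b+t)$, where
\[
f^*(b)=\max_{0\le\tau\le1}\big(b\tau-f(\tau)\big).
\]

Let $\sigma=b/(b+\eps)$, and let $\Q$ have intensity $\sigma^2$ in $B_\ell$ and intensity $1$ outside. Then $\E(d\Q/d\PP)^2=e^{(1-\sigma^2)^2\ell^2}\le e^{4T^2/b^2}$. Dilation by $\sigma$ restores unit intensity in the square. By Lemma~\ref{lem:round}(i), $\E_\Q\Pi_{B_\ell}(t)$ is therefore within $\kappa\ell$ of $\ell^2\sigma f^*(\sigma(b+t))$, for $t\in\{0,\eps\}$ and large $\ell$. Since $f^*$ is nondecreasing, $\sigma\le1$ and $\sigma b\ge b-\eps$,
\[
\sigma\big(f^*(b)-f^*(\sigma b)\big)\le f^*(b)-f^*(b-\eps).
\]
So \eqref{eq:tilt} holds with $\kappa'=2\kappa+13$, and $f^*$ is differentiable at every $b>0$.

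If $f$ were affine on an interval, its slope there would be some $b\ge\mathsf c(0+)>0$. Every $\tau$ in that interval would then be a subgradient of $f^*$ at $b$, which is impossible. Hence $f$ is strictly convex. As $f(0)=0$, the ratio $\mathsf c(\tau)=f(\tau)/\tau$ is strictly increasing.\done

\end{document}
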